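# A Single Smoothing Spline Is Rate Optimal for Every Event Probability of a Smoothly Skewed Normal Distribution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A main reason to estimate the skew function of a skew-symmetric distribution is to obtain probabilities of events, and rare events call for a small relative error. We study the cubic smoothing spline estimator, assuming that the log-odds of the skew function have a square integrable second derivative on the real line. Suppose that the symmetric part is normal, or that it is positive and log-concave and the skew function is monotone. We prove that one fit, with penalty weight of order $1/n$, estimates the log-probability of each Borel set within a constant multiple of a two-point lower bound for that set over a Sobolev ball. No logarithmic factor is lost, and the set may lie far beyond the sample. Location and scale may be known or, if the score of the symmetric part grows at most polynomially, replaced by discretized root-$n$ consistent estimates.

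In the normal case we compute the optimal rate in the thinner tail. A probability $p$ there can be estimated, locally uniformly, with vanishing relative error exactly when $p\ge n^{-1}\exp\{-o(\sqrt{\log n})\}$. For the normal case with known location and scale, we also find the exact local minimax constant near the edge of the sample. In that case we show, too, that the usual amount of smoothing can be inconsistent in relative error for events observed polynomially many times.

Key words and phrases: Local minimax risk, Penalized likelihood, Rare event, Skew-symmetric distribution, Smoothing spline, Tail probability.

JEL classification: C13, C14.

## 1. Introduction

Asymmetric data can often be described as a sample from a symmetric population that has passed through an unknown selection. The skew-normal distribution of Azzalini [1] is the standard model of this kind. Its extension by Wang *et al.* [20], the location-scale skew-symmetric (SS) family, has density
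$$\frac{2}{\sigma}f\Big(\frac{x-\mu}{\sigma}\Big)\pi\Big(\frac{x-\mu}{\sigma}\Big),\tag{1}$$
where $f$ is a known symmetric density and the skew function satisfies $0\le\pi(z)=1-\pi(-z)\le 1$.

Ma *et al.* [13] showed that $\theta=(\mu,\sigma)$ can be estimated without a correct model for $\pi$. Probabilities of events do depend on $\pi$. Ma and Hart [14] estimated this function by local likelihood, and Frederic [9] by penalized B-splines. Chang *et al.* [6], motivated by tail probabilities such as default probabilities, proposed a smoothing spline and gave a rate in Hellinger distance. For the cubic spline that rate is $n^{-2/5}$. Such a bound says nothing about the relative error for events of probability below $n^{-4/5}$, although many of these events are observed a large number of times.

The closest answer to this question comes from linear models. Speckman [18] and Li [12] showed that, under an ellipsoid constraint, one regularized fit gives the minimax linear estimator of every linear functional. Donoho [7] showed that such estimators are nearly minimax among all estimators when the noise is Gaussian. Our choice of smoothing parameter is taken from this theory.

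Beyond Gaussian noise, Juditsky and Nemirovski [11] obtained nearly minimax estimators of linear functionals by solving a separate convex program for each functional. For spline and Sobolev likelihood estimators, the plug-in and pointwise results of Nickl [15] and Shang and Cheng [16] concern bounded domains on which the density or the information is bounded away from zero. Huang *et al.* [10] used log-density splines for extreme quantiles and recommended reducing the smoothing parameter, without an optimality theory. Rare events fall outside these results: the information vanishes in the tails, the likelihood need not be approximately quadratic there, and a log-probability is a nonlinear functional.

In this article we prove that the estimator of [6], with a much lighter penalty, attains the optimal rate for every event under the conditions of Section 2. The proof splits the fitted curve into two parts. The first part has bounded roughness and cannot be distinguished from the truth with $n$ observations, so its error for any event is covered by the lower bound. The second part is a uniformly small centered linear statistic.

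Section 2 defines the estimator and states the main theorem. Section 3 treats the fit and the smoothing parameter. Section 4 gives explicit rates and constants for the normal case, and Section 5 concludes. Proofs are in the appendices.

## 2. Method

Let $L(u)=e^u/(1+e^u)$ and write $\pi=L(g)$, where $g$ is odd. Let $\mathcal W$ be the space of odd functions with a locally absolutely continuous derivative and finite roughness $I^2(g)=\int_0^\infty g''(t)^2dt$. Put
$$\mathcal G(M)=\{g\in\mathcal W:\ |g'(0)|\le M,\ I(g)\le M\}.$$
The law with density (1) is denoted by $P_{\theta,g}$, or by $P_g$ when $\theta=(0,1)$. We observe independent $X_1,\dots,X_n$ from $P=P_{\theta,g}$. The estimation procedure is as follows.

1. Put $\hat\theta=\theta$ if $\theta$ is known. Otherwise, round a root-$n$ consistent estimate to the lattice $n^{-1/2}\mathbb Z^2$.
2. With $z_i=(X_i-\hat\mu)/\hat\sigma$, compute
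$$\hat g=\underset{u\in\mathcal W}{\arg\min}\Big[-\frac1n\sum_{i=1}^n\log L(u(z_i))+\lambda^2I^2(u)\Big].\tag{2}$$
3. Estimate $P(A)$ by $\hat P(A)$, where $\hat P=P_{\hat\theta,\hat g}$.

We measure the difficulty of an event by a local modulus of continuity, following Donoho and Liu [8] and Cai and Low [5]. Let $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$ and
$$\mathcal N_n(C)=\{Q=P_{\tilde\theta,\tilde g}:\ \tilde g\in\mathcal G(C),\ \sqrt n|\tilde\theta-\theta|\le C,\ nH^2(P,Q)\le C\}.$$
When $\theta$ is known, only $\tilde\theta=\theta$ is allowed. For a Borel set $A$ of positive Lebesgue measure, define
$$\omega_n(A,C)=\sup_{Q\in\mathcal N_n(C)}|\log Q(A)-\log P(A)|.$$
Suppose that $g\in\mathcal G(C)$ and $n\ge2C$. Le Cam's inequality $\int\min(dP^n,dQ^n)\ge\frac12\{1-H^2(P,Q)\}^{2n}$ shows that every estimator $\hat\psi$ satisfies
$$\sup_{Q\in\mathcal N_n(C)}Q^n\big\{|\hat\psi-\log Q(A)|\ge\omega_n(A,C)/3\big\}\ge e^{-4C}/4.\tag{3}$$
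This includes estimators designed for the particular event $A$ and the particular law $P$.

We work under either of two conditions.

**(C1)** $f$ is the standard normal density $\phi$, and $g\in\mathcal G(M)$.

**(C2)** $f$ is positive and log-concave, and $g\in\mathcal G(M)$ is monotone.

**Theorem 1.** *Assume (C1) or (C2), and let $n\lambda^2$ be a positive constant.*

*(a) Let $\theta$ be known. For every $\eta>0$ there are $C$ and $n_0$, depending only on $f,M,n\lambda^2$ and $\eta$, such that*
$$P^n\big\{|\log\hat P(A)-\log P(A)|\le C\,\omega_n(A,C)\big\}\ge1-\eta\tag{4}$$
*for all $n\ge n_0$ and every Borel set $A$ of positive Lebesgue measure.*

*(b) Let $\theta$ be unknown. Suppose that $|(\log f)'|$ is bounded by a polynomial and that $\hat\theta$ takes values in $n^{-1/2}\mathbb Z^2$. For every $C_0$, (4) holds with right side $1-\eta-P^n\{\sqrt n|\hat\theta-\theta|>C_0\}$. Now $C$ and $n_0$ also depend on $C_0$ and $\sigma$.*

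To see what this means for rates, take any sequence of events $A_n$. Suppose that some estimators of their log-probabilities have error $O_P(r_n)$ uniformly over $\mathcal N_n(C)$, for every $C$. Then (3) gives $\omega_n(A_n,C)=O(r_n)$, so the spline has error $O_P(r_n)$ as well. The same holds with $o_P$ in place of $O_P$.

Under (C1) with $\theta$ known, the theorem applies at every member of $\mathcal N_n(C)$, so the spline attains this rate uniformly over the neighborhood. Under (C2), the alternatives in (3) need not be monotone, and the estimator does not use monotonicity.

The proof is in Appendix A. That appendix also gives a root-$n$ consistent estimator of $\theta$ for the normal case with $g\not\equiv0$.

## 3. Computation Issues

### 3.1 Fitting the Spline

Put $T_i=|z_i|$, $Y_i=1\{z_i>0\}$ and $\tau=2n\lambda^2$. Write $u(t)=\alpha t+u_1(t)$ with $u_1'(0)=0$. The penalty in (2) controls $u_1$. If the $z_i$ take both signs, the likelihood then controls $\alpha$. The criterion is continuous and strictly convex, so $\hat g$ exists and is unique. If the $z_i$ do not take both signs, we set $\hat g=0$.

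The minimizer satisfies
$$\sum_{i=1}^n\{Y_i-L(\hat g(T_i))\}h(T_i)=\tau\int_0^\infty\hat g''h''\qquad\text{for all }h\in\mathcal W.\tag{5}$$
Taking $h'(0)=0$ and $h''$ arbitrary gives
$$\tau\hat g''(s)=\sum_{i=1}^n\{Y_i-L(\hat g(T_i))\}(T_i-s)_+,\qquad s>0.\tag{6}$$
Thus $\hat g$ is a cubic spline with knots $\pm T_i$, and it is linear beyond the data. Apart from a rescaling of $\lambda$, it is the estimator of [6], and their Newton iteration computes it.

### 3.2 Choosing the Smoothing Parameter

The Hellinger theory in [6] takes $n\lambda^2$ of order at least $n^{1/5}$. Part (a) of the next theorem shows that this can fail for tail probabilities well inside the sample.

The lighter penalty has Hellinger rate $n^{-3/8}$ instead of $n^{-2/5}$. Part (c) shows that no estimator with root-$n$ accuracy for all events can avoid this loss. It is a quantitative version, for this model, of the obstruction found by Bickel and Ritov [3].

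**Theorem 2.** *Let $f=\phi$, and let $\theta=(0,1)$ be known.*

*(a) Let $g(t)=t(1+t^2)^{-1/6}$ and $0<\beta<1$. Suppose that $\lambda$, which may depend on the data, satisfies $n\lambda^2\ge n^\beta$ with probability tending to one. Fix equally spaced $u_1<u_2<u_3$ in $(\sqrt{1-\beta},1)$, and put $A_k=(-\infty,-u_k\sqrt{2\log n}\,]$. Then $nP(A_k)=n^{1-u_k^2+o(1)}$, but for some $c>0$, with probability tending to one,*
$$\max_{k\le3}|\log\hat P(A_k)-\log P(A_k)|\ge c(\log n)^{1/3}.$$

*(b) If $n\lambda^2$ is a positive constant, then $\hat P(A)-P(A)=O_P(n^{-1/2})$ and $H(\hat P,P)=O_P(n^{-3/8})$. The constants do not depend on $A$ or on $g\in\mathcal G(M)$.*

*(c) Let $M,C_0>0$. Suppose that an estimated probability measure $\check P$ satisfies $P_g^n\{|\check P(A)-P_g(A)|>C_0n^{-1/2}\}\le1/4$ for all $A$ and all $g\in\mathcal G(M)$. Then, at $g=0$ and for large $n$, $P_0^n\{H(\check P,P_0)\ge cn^{-3/8}\}\ge c$, where $c=c(M,C_0)>0$.*

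The proof is in Appendix B.

## 4. Case Study: The Normal Kernel

### 4.1 Tail Probabilities

Let $A=(-\infty,\mu-\sigma x]$ with $x\ge1$ and $g(x)\ge0$, so that $A$ lies in the thinner tail at level $x$. Upper tails with $g(x)\le0$ follow by reflection. Put
$$N=nP(A),\qquad D=\frac{\log(2+x^3/N)}{x},\qquad r_n(x)=\min\{N^{-1/2},D^{3/2}\}.$$

**Theorem 3.** *Assume (C1), and let $C\ge M+1$. There are $c_1,c_2>0$, not depending on $g$ or $x$, such that for all large $n$*
$$c_1r_n(x)\le\omega_n(A,C)\le c_2r_n(x).$$
*When $\theta$ is unknown, the upper bound is asserted for $x\le n$.*

Counting observations gives relative error $N^{-1/2}$, so it is rate optimal only while $N$ is of order at least $x^3$. The spline remains rate optimal after that point.

Since $\log\{1/P(A)\}\asymp x^2$, we have $r_n(x)\to0$ exactly when $P(A)\ge n^{-1}\exp\{-o(\sqrt{\log n})\}$. This range includes events that, with probability tending to one, are never observed.

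### 4.2 Constants

Let $\theta=(0,1)$ be known, and fix $g\in\mathcal W$ and $M>0$. On $[0,\infty)$ define the information measure $W(dt)=2nf\pi(1-\pi)\,dt$. For $h\in\mathcal W$ put
$$\|h\|_*^2=\int h^2dW+M^{-2}I^2(h),\qquad \ell_A(h)=\frac{1}{nP_g(A)}\int\{1_A(t)-1_A(-t)\}h(t)\,W(dt).$$
The functional $\ell_A$ is the derivative of $\log P_g(A)$ with respect to $g$.

For events $A_n$, let $s_n=\sup\{\ell_{A_n}(h):\|h\|_*\le1\}$. We call the events *regular* if $0<s_n\to0$ and, for every $C$,
$$\sup_{\|h\|_*\le C}|\log P_{g+h}(A_n)-\log P_g(A_n)-\ell_{A_n}(h)|=o(s_n).$$
For a fixed $C\ge5$, define the local risk
$$\mathcal R_n(\hat\psi)=\sup_{I(h)\le M,\ \int h^2dW\le C}\mathrm E_{g+h}\min\Big[\frac{\{\hat\psi-\log P_{g+h}(A_n)\}^2}{s_n^2},\,C\Big].$$

**Theorem 4.** *Let $f=\phi$, let $\theta$ be known, and take $\lambda^2=1/(2nM^2)$.*

*(a) For every regular sequence of events,*
$$\limsup_n\mathcal R_n(\log\hat P(A_n))\le1,\qquad\liminf_n\inf_{\hat\psi}\mathcal R_n(\hat\psi)\ge e^{-1}.$$

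*(b) The tail events of Section 4.1 are regular whenever $r_n(x)\to0$. If also $N/x^3\to0$, then*
$$s_n\sim\pi(x)MD^{3/2}/\sqrt3,$$
*and $e^{-1}$ can be replaced by $1$.*

For regular events, the root risk of the spline is therefore asymptotically within the factor $\sqrt e<1.65$ of the best possible. For a tail event expected once in the sample, the spline is asymptotically minimax, with worst-case relative error $3\pi(x)M\{(\log x)/x\}^{3/2}$, where $x\sim\sqrt{2\log n}$. Theorems 3 and 4 are proved in Appendices C and D.

## 5. Concluding Remarks

When probabilities of events are the goal, $n\lambda^2$ should be held fixed. Any fixed value gives the rates of Theorem 1, so no cross-validation is needed to attain them. The guarantee (4) is for each event separately, and its exceptional set may depend on the event.

For known $\theta$, the spline can also be fitted after an odd increasing change of variable. If $f>0$ has distribution function $F$, the variable $t=L^{-1}(F(z))$ turns $f$ into the logistic density. Theorem 1(a) then covers kernels such as Student's $t$, for monotone skew functions whose roughness is finite in the new variable. This also covers the classical skew-normal distribution: its roughness is infinite in $z$, but its log-odds have second derivative $O(t^{-2})$ in $t$.

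We have not treated splines of other orders, or laws at which no root-$n$ consistent estimate of $\theta$ is available.

## Appendix A. Proof of Theorem 1

Until the proof of (b), take $\theta=(0,1)$ and identify odd functions with their restrictions to $[0,\infty)$. Put
$$q=\pi(1-\pi),\quad w=2nfq,\quad W(dt)=w\,dt,\quad W_n=\sum_iq(T_i)\delta_{T_i},\quad e_i=Y_i-\pi(T_i).$$
The $T_i$ have density $2f$. Given the $T_i$, the $e_i$ are independent and centered, with variances $q(T_i)$.

Constants $c,C$ depend only on $f,M,\tau$. Constants $C_*$ may also depend on $\eta$ and on the number $\varepsilon$ introduced below. Throughout, $n$ is large.

**Elementary bounds.** As in Bach [2], we use $|L''|\le L'$, which gives $e^{-|y|}\le L'(u+y)/L'(u)\le e^{|y|}$. Hence
$$L(g+y)-\pi=q\Psi(\pi,y),\quad\Psi(\pi,y)=\frac{e^y-1}{1+\pi(e^y-1)},\quad|\Psi(\pi,y)-y|\le y^2e^{|y|}.\tag{7}$$
We have $H^2(P_g,P_{\tilde g})=\int_0^\infty2fH_0^2(\pi,L(\tilde g))$, where
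$$H_0^2(x,y)=1-\cos(\arcsin\sqrt x-\arcsin\sqrt y)\le|x-y|.$$
Since $(\arcsin\sqrt L)'=\sqrt{L'}/2$,
$$cq\min(y^2,1)\le H_0^2(\pi,L(g+y))\le qy^2e^{|y|}.\tag{8}$$

Put $\rho(t)=1+t$ under (C1) and $\rho=1$ under (C2). There is $B\ge1$ such that, for $0\le s\le t$ and for both $u=f$ and $u=w$,
$$u(t)\le Be^{-\rho(s)(t-s)/B}u(s),\qquad q(t)g'(t)^2\le B\rho(t)^2.\tag{9}$$
Under (C1), this follows from $|g'(t)|\le M(1+\sqrt t)$ and $(\log u)'=-t+O(1+\sqrt t)$. Under (C2), $f$ and $q$ are nonincreasing, and $(\log f)'\le-c$ beyond some point. Also $q\le e^{-|g|}$, and $|g'(t)|\le|g(t)-g(t-1)|+M\le|g(t)|+M$ for $t\ge1$.

If $E$ is an interval of length $b$ and $t$ is within distance $b$ of $E$, then
$$h(t)^2+b^2h'(t)^2\le C\Big\{b^{-1}\int_Eh^2+b^3I^2(h)\Big\}.\tag{10}$$
This is clear for linear $h$. In general, $h$ differs on $E$ from its tangent at $t$ by at most $Cb^{3/2}I(h)$.

**Blocks.** Put $t_0=0$, and define successive intervals $E_j=[t_{j-1},t_j]$, of lengths $b_j$, by
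$$b_j^3\,W(E_j)=1.$$
This is a partition of the type used by Birman and Solomyak [4], and $b_j$ plays the role of Silverman's local bandwidth [17].

Fix $\varepsilon\in(0,1]$. Let $J$ be the largest integer such that $b_j\le\varepsilon/\rho(t_{j-1})$ for all $j\le J$, and put $a=t_J$. The integer $J$ is finite because $W$ is a finite measure. On each fixed compact set $w\asymp n$, so $a\to\infty$ uniformly in $g$. Sums over $j$ run from $1$ to $J$. Define
$$\|h\|^2=\int_0^ah^2dW+\tau I^2(h),\qquad|h|_j^2=h(t_{j-1})^2+b_j^2h'(t_{j-1})^2+b_j^3\int_{E_j}h''^2.$$
The first norm makes $\mathcal W$ a Hilbert space. Let $K_t$ represent evaluation at $t$, and put $\kappa(t)=\|K_t\|^2$. Let $\mathcal W_a$ be the subspace of functions that vanish on $[a,\infty)$.

After rescaling $E_j$ to $[0,1]$, the second norm is a fixed Sobolev norm of order two. Therefore
$$\sup_{E_j}(|h|+b_j|h'|)\le C|h|_j,\qquad|hk|_j\le C|h|_j|k|_j.$$
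By the chain rule, a fixed smooth function of arguments that are bounded in $|\cdot|_j$ is again bounded in $|\cdot|_j$.

**Lemma 1.**

*(i) $|h|_j^2\le Cb_j^3\|h\|^2$. Consequently $\kappa\le Cb_j^3$ on $E_j$, and $\kappa(t)\le C(b_J+t-a)^3$ for $t\ge a$. If $h$ is linear on $[a,\infty)$, then $\|h\|^2\le C\sum_jb_j^{-3}|h|_j^2$.*

*(ii) $\max_jb_j\le Cb_J$, $\sum_jb_j^3\le Cb_J^2$ and $J\le Cn^{1/4}$. Moreover $w\ge cb_J^{-4}$ on $[0,a-1]$.*

*(iii) $\int_a^\infty\kappa\,dW+W([a+1,\infty))\le C_*$.*

*(iv) $|\pi|_j\le C$.*

*Proof.* The mean of $w$ on $E_j$ is $b_j^{-4}$. By (9),
$$w(s)\ge B^{-1}b_j^{-4}e^{(t_{j-1}-s)/B},\qquad s\le t_{j-1}.\tag{11}$$
If $t_{j-1}\ge b_j$, apply (10) with $E=[t_{j-1}-b_j,t_{j-1}]$. Otherwise $E_j\subset[0,2]$, so $w\asymp n\asymp b_j^{-4}$ on $E_j$, and we apply (10) with $E=E_j$. This gives the first claim of (i). The bound for $t\ge a$ follows from Taylor's formula at $a$. The last claim follows from $W(E_j)=b_j^{-3}$.

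Take $j=J$ in (11). This gives the lower bound on $w$. Averaging over $s\in E_i$, with $i<J$, gives $b_i\le Cb_Je^{-(a-t_i)/(4B)}$. Since $b_i\le1$, we get $\sum_ib_i^3\le Cb_J^2\int_0^ae^{-(a-t)/(2B)}dt$. Taking $s=0$ in (11) gives $b_j^{-1}\le Cn^{1/4}e^{-t_{j-1}/(4B)}$, and hence $J=\sum_jb_jb_j^{-1}\le Cn^{1/4}$. This proves (ii).

Put $b_*=\varepsilon/\rho(a)$. Then $b_J\le2b_*$ and $b_{J+1}>b_*$, so $W([a,a+b_*])\le b_*^{-3}$. By (9),
$$w(t)\le Cb_*^{-4}e^{-\rho(a)(t-a)/B},\qquad t\ge a+b_*.$$
Integrating, with the bound on $\kappa$ from (i), gives (iii).

Finally, $\pi'=qg'$ and $\pi''=qg''+q(1-2\pi)g'^2$. Now (iv) follows from (9) and from $b_j\rho\le2$ on $E_j$. □

**The linear part.** Let $\chi_0$ be a fixed smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\chi(t)=\chi_0((t-t_{J-1})/b_J)$. By Lemma 1(i), $\|\chi h\|\le C\|h\|$. Define
$$U=\sum_{T_i\le a}e_iK_{T_i},\qquad Z=\chi U\in\mathcal W_a.$$
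Define the operator $G$ by $\langle Gh,k\rangle=\int_0^ahk\,dW$, so that $0\le G\le1$.

**Lemma 2.** *We have $\mathrm E|Z|_j^2\le Cb_j^3$, $\mathrm E|Z|_j^4\le Cb_j^6$ and $\mathrm E\|U-Z\|^2\le C$. Also $\mathrm E\,\ell(Z)^2\le C\|\ell\|^2$ for every bounded linear functional $\ell$ on $\mathcal W_a$.*

*Proof.* For $k\in\mathcal W$,
$$\mathrm E\langle U,k\rangle^2=\langle Gk,k\rangle\le\|k\|^2.\tag{12}$$
This proves the last claim. With Lemma 1(i), it also bounds the expectations of the first two terms of $|U|_j^2$ by $Cb_j^3$.

For the third term, take an orthonormal basis $(\varphi_m)$ of $L^2(E_j)$ whose first two members span the linear functions. By (12), $\mathrm E(\int U''\varphi_m)^2\le1/\tau$ for $m=1,2$.

For $m\ge3$, the function $\psi_m(t)=\int_{E_j}(t-s)_+\varphi_m(s)ds$ vanishes outside $E_j$, and $\tau\int U''\varphi_m=\langle U,(1-G)\psi_m\rangle$. Since $G(1-G)^2\le G$, (12) gives
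$$\mathrm E\Big(\int U''\varphi_m\Big)^2\le\tau^{-2}\int\psi_m^2dW.$$
Bessel's inequality gives $\sum_{m\ge3}\psi_m^2\le b_j^3$ on $E_j$. Thus $\mathrm E\int_{E_j}U''^2\le C$, and $\mathrm E|U|_j^2\le Cb_j^3$.

The summands $\xi_i$ of $U$ are independent and centered, with $|\xi_i|_j^2\le Cb_j^3$. Hence
$$\mathrm E|U|_j^4\le3\Big(\sum_i\mathrm E|\xi_i|_j^2\Big)^2+\sum_i\mathrm E|\xi_i|_j^4\le Cb_j^6.$$
The first two claims follow because $|Z|_j\le C|U|_j$.

For $t\le a$, $K_t$ is orthogonal to every function that vanishes on $[0,a]$, so $K_t$ is linear on $[a,\infty)$. Lemma 1(i) now gives $\|U-Z\|^2\le Cb_J^{-3}|U|_J^2$. □

The next lemma is the decomposition described in the Introduction. Put $S=\sum_jb_j^{-3}|Z|_j^4$ and $R=\hat g-g-Z$.

**Lemma 3.** *If $\varepsilon=\varepsilon(\eta)$ is small enough, there is an event $\Omega$ of probability at least $1-\eta/2$ on which $S\le1$, $\sup|Z|\le1$, and:*

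*(i) $\|R\|\le C_*$, and hence $g+R\in\mathcal G(C_*)$;*

*(ii) $nH^2(P_g,P_{g+R})\le C_*$;*

*(iii) $L(\hat g)-L(g+R)=q(Z+V)$, where $V\in\mathcal W_a$ and $\|V\|^2\le C_*(S+\sum_jb_j^3)$.*

*Proof.* We first construct $\Omega$. Define the operator $\Delta$ by $\langle\Delta h,k\rangle=\int_0^ahk\,d(W_n-W)$. It is a centered sum of independent operators of rank at most one, so its Hilbert–Schmidt norm satisfies $\mathrm E\|\Delta\|_{HS}^2\le\int_0^a\kappa^2dW$. By Lemmas 1 and 2 and Chebyshev's inequality,
$$\mathrm ES+\mathrm E\|\Delta\|_{HS}^2+\sum_j\Pr\{W_n(E_j)>2b_j^{-3}\}\le C\sum_jb_j^3\le C\varepsilon^2.\tag{13}$$
Given the $T_i$, the covariance operator of $U$ is $G+\Delta$. Thus, when $\|\Delta\|_{HS}\le1/2$,
$$\mathrm E(\|\Delta Z\|^2\mid T_1,\dots,T_n)\le C\|\Delta\|_{HS}^2.\tag{14}$$
The sum $U_1=\sum_{T_i>a}e_iK_{T_i}$ has $\mathrm E\|U_1\|^2=\int_a^\infty\kappa\,dW\le C_*$.

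Define cells $F_k=[y_k,y_{k+1}]$ by $\Pr(T_1>y_k)=2^{-k}$, $k\ge0$. By (9), $F_k$ has length at most $C/\rho(y_k)$. By Chebyshev's inequality, it contains fewer than $n2^{-k-2}$ of the $T_i$ with probability at most $2^{k+3}/n$. Let $k_n$ be the largest integer with $2^{k_n+4}\le\eta n/8$.

For small $\varepsilon$, the following therefore hold together with probability at least $1-\eta/2$. They define $\Omega$.

- Both signs occur in the sample.
- $S\le1$, $\|\Delta\|_{HS}\le1/2$, and $W_n(E_j)\le2b_j^{-3}$ for all $j\le J$.
- $\|U-Z\|$, $\|\Delta Z\|$, $\|U_1\|$ and $W_n([a+1,\infty))$ are at most $C_*$.
- Each $F_k$ with $k\le k_n$ contains at least $n2^{-k-2}$ of the $T_i$.

On $\Omega$ we have $\sup|Z|\le C\varepsilon^{3/4}\le1$ and $\int Z^4dW_n\le CS$.

(i) Put
$$\Lambda=\sum_i\big[\{L(g+Z+R)-L(g+Z)\}R\big](T_i),$$
which is a sum of nonnegative terms. Take $h=R$ in (5), and use $\sum_{T_i\le a}e_iR(T_i)=\langle U,R\rangle$. This gives
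$$\Lambda+\tau I^2(R)=\langle U-Z+U_1-\Delta Z,R\rangle-\int\{\Psi(\pi,Z)-Z\}R\,dW_n-\tau\int g''R''.$$
By (7), the middle term is at most $C(\int Z^4dW_n)^{1/2}\|R\|$ in absolute value. So there is a constant $\Gamma=C_*$ with
$$\Lambda+\tau I^2(R)\le\Gamma\|R\|.\tag{15}$$
For $|z|\le1$ we have $\{L(g+z+y)-L(g+z)\}y\ge e^{-1}qy^2/(1+|y|)$. Put $m=\sup_{[0,a]}|R|$. Since $\|\Delta\|_{HS}\le1/2$, the left side of (15) is at least $\|R\|^2/\{6(1+m)\}$. Hence $\|R\|\le6\Gamma(1+m)$.

By (10) and Lemma 1(ii), for any $1\le b\le a-1$,
$$m\le C\{b^{-1/2}\|R\|+b^{3/2}I(R)\}.$$
Choose $b$ with $6\Gamma Cb^{-1/2}\le1/2$, which is possible because $a\to\infty$. By (15), $\tau I^2(R)\le\Gamma\|R\|$. Therefore $\|R\|\le C_*(1+\|R\|^{1/2})$. This proves $\|R\|\le C_*$, and also $\Lambda\le C_*$. Lemma 1(i) with $j=1$ bounds $R'(0)$.

(ii) Put $\pi^\circ=L(g+R)$. We bound the contributions of different regions to $n\int2fH_0^2(\pi,\pi^\circ)$.

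On $[0,a+C]$ we have $|R|\le C_*$. By (8) and Lemma 1(iii), this region contributes at most $C_*\int R^2dW\le C_*$. The cells with $k\ge k_n$ contribute at most $n2^{-k_n}\le C_*$.

It remains to treat the cells with $k<k_n$ and $y_{k-1}\ge a+1$. For such a cell, put $F^*=F_{k-1}\cup F_k\cup F_{k+1}$.

Suppose that $g$ has a zero in $F^*$. By (9), $|g'|\le C\rho$ at that zero. The length of $F^*$ is at most $C/\rho(y_{k-1})$, so $|g|\le C$ on $F^*$. The contribution of $F_k$ is then at most $n\int_{F_k}2f\le CW(F_k)$.

Otherwise we may assume by symmetry that $g>0$ on $F^*$. There $1-\pi\le2q$, so $H_0^2(\pi,\pi^\circ)\le2q+1-\pi^\circ$. Treating $R\ge-1$ and $R<-1$ separately gives
$$1-\pi^\circ\le6q+(\pi^\circ-\pi)R.$$
On $F^*$, the function $g+R$ is within $C_*$ of a linear function. Thus $1-\pi^\circ$ is within a constant factor of a monotone function. Its supremum on $F_k$ is therefore at most $C_*$ times its infimum on one of the two neighboring cells. That neighbor contains at least $n2^{-k-3}$ of the $T_i$. Hence
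$$n\int_{F_k}2f(1-\pi^\circ)\le C_*\sum_{T_i\in F^*}\{q+(\pi^\circ-\pi)R\}(T_i).$$
Since $Z=0$ beyond $a$, the total contribution of the remaining cells is at most $C_*\{(W+W_n)([a+1,\infty))+\Lambda\}\le C_*$.

(iii) By (7), the identity holds with $V=\Psi(\pi,R+Z)-\Psi(\pi,R)-Z$. Taylor's formula gives $V=Z(R\Psi_1+Z\Psi_2)$, where $\Psi_1,\Psi_2$ are fixed smooth functions of $(\pi,R,Z)\in[0,1]\times\mathbb R^2$. We have $|\pi|_j\le C$, $|Z|_j\le1$ and $|R|_j\le C_*b_j^{3/2}$. Hence
$$b_j^{-3}|V|_j^2\le C_*(b_j^{-3}|Z|_j^4+|Z|_j^2)\le C_*(b_j^{-3}|Z|_j^4+b_j^3).$$
Sum over $j$ and use Lemma 1(i). □

**Proof of Theorem 1(a).** Let $\nu$ be the norm of the functional $\ell_A$ of Section 4.2, restricted to $(\mathcal W_a,\|\cdot\|)$. We first bound $\nu$ by the modulus.

Let $h\in\mathcal W_a$ with $\|h\|\le1$. For small $\varepsilon$ we have $\sup|h|\le1/2$. Then $\pi+qh$ is a skew function with log-odds
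$$\tilde g=g+\log\{1+(1-\pi)h\}-\log(1-\pi h)=g+h+h^2\Psi_3(\pi,h),$$
where $\Psi_3$ is smooth on $[0,1]\times[-1/2,1/2]$. By Lemma 1,
$$\|\tilde g-g-h\|^2\le C\sum_jb_j^{-3}|h|_j^4\le C,$$
so $\tilde g\in\mathcal G(C)$. The chi-square divergence of $P_{\tilde g}$ from $P_g$ is $n^{-1}\int h^2dW\le1/n$. Thus $P_{\tilde g}\in\mathcal N_n(C)$. Moreover
$$P_{\tilde g}(A)/P_g(A)=1+\ell_A(h)\in[1/2,3/2].$$
Write $\omega=\omega_n(A,C_*)$ with $C_*$ large. Taking the supremum over $h$ gives $\nu\le2\omega$.

On $\Omega$, Lemma 3(i) and (ii) give $|\log P_{g+R}(A)-\log P_g(A)|\le\omega$. By Lemma 2 and Lemma 3(iii), outside a further event of probability $\eta/2$,
$$|\hat P(A)-P_{g+R}(A)|=P_g(A)\,|\ell_A(Z)+\ell_A(V)|\le C_*\nu P_g(A).\tag{16}$$
Since $\sup|Z|\le1$, we also have $|\log\hat P(A)-\log P_{g+R}(A)|\le1$. If $\omega\ge1$, this difference is at most $\omega$. If $\omega<1$, then $P_g(A)\le eP_{g+R}(A)$, and (16) bounds the difference by $C_*\omega$. This proves (4). □

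**Proof of Theorem 1(b).** At most $(2C_0+1)^2$ lattice points $\theta'$ satisfy $\sqrt n|\theta'-\theta|\le C_0$. Fix one, put $P'=P_{\theta',g}$, and let $p,p'$ be the densities of $P,P'$.

On $E=\{x:|x-\mu|\le\log^2n\}$, the quantity $\sqrt n|\log(p/p')|$ is bounded by a fixed polynomial in $|x-\mu|$. By (9), both laws have exponential tails and give mass $o(1/n)$ to the complement of $E$. Hence
$$nH^2(P,P')=O(1),\qquad\int_Ep^2/p'\le1+O(1/n).$$
By the Cauchy–Schwarz inequality, $P^n(\mathcal E)\le O(1)P'^n(\mathcal E)^{1/2}+o(1)$ uniformly over events $\mathcal E$. So the conclusion of (a) at $P'$, taken with a small enough error probability, also holds under $P^n$ with probability as close to one as we wish.

The known-parameter neighborhood of $P'$ lies in $\mathcal N_n(C_*)$ for a larger $C_*$. Its modulus is therefore at most $2\omega_n(A,C_*)$. Also $|\log P'(A)-\log P(A)|\le\omega_n(A,C_*)$. A union bound over $\theta'$ finishes the proof. □

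**A preliminary estimator.** Let $f=\phi$ and $g\not\equiv0$, and let $\theta$ lie in a known compact subset of $\mathbb R\times(0,\infty)$. Put
$$m(\theta')=\sup_{t\ge0}\big|P\{|X-\mu'|\le\sigma't\}-2\Phi(t)+1\big|.$$
Suppose that $m(\theta')=0$ with $\mu'\ne\mu$, and choose $u$ with $\cos u(\mu'-\mu)=-1$. Then $\mathrm E\cos u(X-\mu)$ and $\mathrm E\cos u(X-\mu')$ are both positive and sum to zero, which is impossible. So the continuous function $m$ vanishes only at $\theta$.

At $\theta$, the two partial derivatives of $P\{|X-\mu'|\le\sigma't\}$ are proportional to $\phi(t)\{2\pi(t)-1\}$ and $t\phi(t)$. These are linearly independent, so $m(\theta')\ge c|\theta'-\theta|$ on the compact set, with $c$ depending on $P$. The empirical version of $m$ is uniformly within $O_P(n^{-1/2})$ of $m$. Minimizing it to within $1/n$ therefore gives a root-$n$ consistent estimator. Rounding it to a lattice is Le Cam's device; see [19].

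## Appendix B. Proof of Theorem 2

(a) Put $x_k=u_k\sqrt{2\log n}$ and $m_u(x)=\mathrm E\{L(-u(T_1))\mid T_1>x\}$. Then $P_u(A_k)=\Pr(T_1>x_k)\,m_u(x_k)$. We have $\log m_g(x)=-x^{2/3}+O(1)$. This gives the stated size of $nP(A_k)$. It also shows that both
$$\log\frac{m_g(x_1)}{m_g(x_3)}\quad\text{and}\quad\log\frac{m_g(x_1)m_g(x_3)}{m_g(x_2)^2}\tag{17}$$
are at least $c_0(\log n)^{1/3}$ for some $c_0>0$.

By (6),
$$\int_{x_1}^\infty|\hat g''|\le\tau^{-1}\sum_i(T_i-x_1)_+^2=O_P(n^{1-u_1^2-\beta}),$$
and the exponent is negative. With probability tending to one, $\hat g$ is therefore within $1$ of a linear function $l$ on $[x_1,\log n]$. Values beyond $\log n$ contribute at most $1/n$ to any $m_u(x_k)$.

Suppose that all three errors are below $c_0(\log n)^{1/3}/8$. Then $nm_{\hat g}(x_k)\to\infty$, so $m_l(x_k)\asymp m_{\hat g}(x_k)$. Both quantities in (17) then still diverge when $g$ is replaced by $l$.

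If $l$ is nonincreasing, then $m_l$ is nondecreasing, and the first quantity cannot diverge. If $l$ is increasing, then $L(-l)$ is decreasing, and so
$$m_l(x_k)\asymp x_3\int_0^{1/x_3}L(-l(x_k+y))\,dy,$$
with constants not depending on $l$. The integral is a convolution of log-concave functions, so it is log-concave in $x_k$. The second quantity then cannot diverge. Either case is a contradiction.

(b) The Cauchy–Schwarz inequality gives $\nu P_g(A)\le n^{-1/2}$. The first claim thus follows from (16) and Lemma 3(ii).

On $\Omega$, (8) gives $nH^2(\hat P,P_{g+R})\le C_*\int Z^2dW$. By Lemmas 1 and 2, $\mathrm E\int Z^2dW\le CJ\le Cn^{1/4}$. With Lemma 3(ii), this proves the second claim.

(c) Fix a nonzero smooth $\psi\ge0$ supported in $(0,1)$. For $\xi\in\{-1,1\}^k$, let $g_\xi$ be the odd function with
$$g_\xi(t)=C_1n^{-1/2}\sum_{j=1}^k\xi_j\psi(kt-j+1),\qquad t\ge0.$$
Put $B_j=((j-1)/k,j/k)$ and $A_\xi=\bigcup_j\xi_jB_j$. Choose $C_1$ so that $P_{g_\xi}(A_\xi)-P_{g_\xi}(-A_\xi)\ge3C_0n^{-1/2}$. Then choose $k=\lfloor cn^{1/4}\rfloor$, with $c$ small enough that $g_\xi\in\mathcal G(M)$.

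Let $d_j=\check P(B_j)-\check P(-B_j)$. By assumption, the event $\sum_j\xi_jd_j\ge C_0n^{-1/2}$ has probability at least $1/2$ under $g_\xi$. The chi-square divergence of $P_{g_\xi}^n$ from $P_0^n$ is bounded. So this event has probability at least some $c>0$ under $P_0^n$.

Average over independent uniform signs $\xi_j$, and apply Chebyshev's inequality to the signs. This gives $\mathrm E_0\min(1,nC_0^{-2}\sum_jd_j^2)\ge c$. Thus $\sum_jd_j^2\ge c/n$ with probability at least $c$, after decreasing $c$. Since $P_0(B_j)=P_0(-B_j)\le1/k$, on that event
$$H^2(\check P,P_0)\ge c\sum_j\min(kd_j^2,|d_j|)\ge c\min\Big\{k\sum_jd_j^2,\Big(\sum_jd_j^2\Big)^{1/2}\Big\}\ge cn^{-3/4}.\qquad□$$

## Appendix C. Proof of Theorem 3

Take $\theta=(0,1)$, and use the notation of Appendix A with fixed $\varepsilon$ and $\tau$. Constants may now depend on $\varepsilon$ and on the radius of the neighborhood.

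Each of the functions $w$ and $\phi(1-\pi)$ has logarithmic derivative $-t+O(1+\sqrt t)$. For any such function $u$, and for $x\ge1$ and $y\ge0$,
$$\int_x^\infty u\asymp u(x)/x,\qquad e^{-C(x+y)y}\le\frac{u(x+y)}{u(x)}\le Ce^{-xy/2-y^2/4}.\tag{18}$$
Put $\bar W(x)=W([x,\infty))$. Since $\pi(x)\ge1/2$, we have $\bar W(x)\asymp N$. The definition of $J$ and (18) give $w(a)\asymp a^4$ and $\bar W(a)\asymp a^3$.

If $x\le a$, then $N\ge ca^3\ge cx^3$. If $x>a$, put $d=x-a+1/a$. In this case $\log\{\bar W(a)/\bar W(x)\}\asymp x(x-a)$, so $D\asymp d$ and $N\le Cx^3$. Consequently
$$r_n(x)\asymp N^{-1/2}\ \text{ for }x\le a,\qquad r_n(x)\asymp d^{3/2}\ \text{ for }x>a.$$

Lemma 1 gives $\kappa(t)\le C\{1/a+(t-a)_+\}^3$. With (18), for fixed $p\ge1$ and $C'$,
$$\int_a^\infty\kappa^pe^{C'\sqrt\kappa}\,dW=O(a^{3-3p}).\tag{19}$$
Therefore, for $h$ in a bounded ball of $\|\cdot\|$,
$$nH^2(P_g,P_{g+h})\le\int h^2e^{2|h|}dW\le C\|h\|^2.\tag{20}$$
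By (7),
$$\frac{P_{g+h}(A)}{P_g(A)}=1+\ell_A(h)+O\Big(\frac1N\int_x^\infty h^2e^{|h|}dW\Big),\qquad\ell_A(h)=-\frac1N\int_x^\infty h\,dW.\tag{21}$$

*Upper bound for known $\theta$.* Let $P_{g+h}$ belong to the neighborhood. Then $I(h)\le C$, and $\int\min(h^2,1)dW\le C$ by (8). Since $w\ge ca^4$ on $[0,a-1]$, the set $\{|h|>1\}\cap[0,a-1]$ has Lebesgue measure below $1/4$. Every unit interval in $[0,a-1]$ thus contains two points, at least $1/2$ apart, where $|h|\le1$. It follows that $|h|\le C$ on $[0,a]$, and hence $\|h\|\le C$.

If $x\le a$, then $|\ell_A(h)|\le CN^{-1/2}$, and the remainder in (21) is $O(1/N)$. Since $N\ge ca^3\to\infty$, this gives the bound.

If $x>a$, then $|h(x+y)|\le C(d^{3/2}+y^{3/2})$. Let $\Xi$ be the overshoot $-X-x$ given $X\in A$. The ratio in (21) lies between $\mathrm Ee^{-|h(x+\Xi)|}$ and $\mathrm Ee^{|h(x+\Xi)|}$. By (18), $\mathrm Ee^{C\Xi^{3/2}}=1+O(x^{-3/2})$. Using Jensen's inequality for the lower limit, the logarithm of the ratio is $O(d^{3/2})$. If $d\le1$, (18) also shows that $\ell_A(h)=O(d^{3/2})$ and that the remainder in (21) is $O(d^3)$.

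*Lower bound.* For $x\le a$, take $h(t)=cN^{-1/2}\psi(x(t-x))$, with $\psi$ as in Appendix B. For small $c$, (20) and $N\gtrsim x^3$ show that $P_{g+h}\in\mathcal N_n(M+1)$. By (18), $|\ell_A(h)|\asymp N^{-1/2}$, and (21) gives the claim.

For $x>a$, let $h$ vanish on $[0,x-d]$ and satisfy $h''=cd^{-1/2}1_{[x-d,x]}$. Then $I(h)=c$. Since $x-d=a-1/a$, we have $\int h^2dW\le Cc^2/(ad)\le Cc^2$. So $P_{g+h}\in\mathcal N_n(M+1)$ for small $c$. Also $h\ge cd^{3/2}/2$ on $[x,\infty)$.

The bounds (18) remain valid, with the same constants, when a constant $y\ge0$ is added to $g$. Hence
$$-\frac{\partial}{\partial y}\log\int_x^\infty\phi L(-g-y)\asymp L(g(x)+y)\ge1/2.$$
Integrating in $y$ shows that $\log P_g(A)-\log P_{g+h}(A)\gtrsim d^{3/2}$.

*Unknown $\theta$.* The lower bound is unchanged. For $P_{\tilde\theta,\tilde g}$ in the neighborhood, the bound in the proof of Theorem 1(b) and the triangle inequality give
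$$H(P_{\theta,g},P_{\theta,\tilde g})=H(P_{\tilde\theta,g},P_{\tilde\theta,\tilde g})=O(n^{-1/2}).$$
By (18), applied to $\tilde g$, changing $\theta$ to $\tilde\theta$ changes the log-probability of $A$ by $O(x^2/\sqrt n)$.

It remains to check that $x^2/\sqrt n=O(r_n(x))$. Since $N\le ne^{-x^2/2}$, this quantity is $O(N^{-1/2})$. It is also $O(D^{3/2})$, because $D\ge c/x$ for $x\le\log n$ and $D\ge cx$ for $\log n<x\le n$. □

## Appendix D. Proof of Theorem 4

Here $\tau=M^{-2}$. By Lemma 1(iii), the norms $\|\cdot\|_*$ and $\|\cdot\|$ are equivalent, uniformly in $n$. Write $\ell=\ell_{A_n}$ and $s=s_n$. Let $k$ represent $\ell$ in the inner product of $\|\cdot\|_*$, so that $\|k\|_*=s$.

(a) *Expansion.* In the normal case $b_J\to0$. By (13), (14) and Lemma 3(iii), the quantities $S$, $\|\Delta\|_{HS}$, $\|\Delta Z\|$ and $\|V\|$ are $o_P(1)$ on $\Omega$. Lemma 1 and (19) give, for every $C$,
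$$\int_0^\infty\kappa^2e^{C\sqrt\kappa}dW\to0.\tag{22}$$
Put $\delta=\hat g-g=Z+R$. By Lemma 2, $\ell(Z)=O_P(s)$. Regularity applied to $R$, together with Lemma 3(iii), gives on $\Omega$
$$\log\hat P(A_n)-\log P_g(A_n)=\ell(\delta)+o_P(s).$$
Taking $h=k$ in (5) gives
$$\ell(\delta)=\sum_ie_ik(T_i)-\tau\int g''k''-\int\delta k\,d(W_n-W)-\int\{\Psi(\pi,\delta)-\delta\}k\,dW_n.$$
We show that each of the last three terms is $o_P(s)$.

The functions $k/s$ have bounded roughness and tend to zero in $L^2$ on compact sets. Thus $k''/s\to0$ weakly in $L^2(0,\infty)$. Since $g$ is fixed, $\int g''k''=o(s)$.

In the next term, the integral over $[0,a]$ is $\langle\Delta Z+\Delta R,k\rangle=o_P(s)$. Beyond $a$ we have $\delta=R$. The analogue of $\Delta$ for that region has expected squared Hilbert–Schmidt norm at most $\int_a^\infty\kappa^2dW\to0$.

The last term is at most $(\int\delta^4e^{2|\delta|}dW_n)^{1/2}(\int k^2dW_n)^{1/2}$. The first factor is $o_P(1)$, by (22) and $\int Z^4dW_n\le CS$. The second factor is $O_P(s)$.

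Since $\eta$ is arbitrary, under $P_g$,
$$\log\hat P(A_n)-\log P_g(A_n)=\sum_ie_ik(T_i)+o_P(s).\tag{23}$$

*Upper bound.* Let $h$ range over the set in the definition of $\mathcal R_n$. The chi-square divergence of $P_{g+h}$ from $P_g$ is $n^{-1}\int\Psi(\pi,h)^2dW$, which is $O(1/n)$ by (20). So (23) also holds uniformly under $P_{g+h}$.

Under this law, (7) and (22) show that the sum in (23) has mean $\int kh\,dW+o(s)$. Its variance is at most $\int k^2e^{|h|}dW$. This equals $\int k^2dW+o(s^2)$, by $\sup_{[0,a]}|h|\to0$ and (19) with $p=3/2$.

By regularity, the target $\log P_{g+h}(A_n)-\log P_g(A_n)$ equals $\int kh\,dW+\tau\int k''h''+o(s)$. The mean squared error of the sum is therefore at most
$$\int k^2dW+\tau^2M^2I^2(k)+o(s^2)=s^2+o(s^2).$$
The loss is bounded and Lipschitz, so the remainder in (23) is negligible.

*Lower bound.* Take $h=k/s$, and put $v_n=\int h^2dW\le1$. Both $h$ and $-h$ are admissible in $\mathcal R_n$. The two targets are $\log P_g(A_n)\pm s+o(s)$. The formula for $H_0$ in Appendix A gives
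$$nH^2(P_{g+h},P_{g-h})\le\tfrac12\int h^2e^{|h|}dW=v_n/2+o(1).$$
We may restrict an estimator to lie between the two targets, and then the truncation at $C\ge5$ is inactive. Let $p_+$ and $p_-$ be the two joint densities. Up to a factor $1+o(1)$, the Bayes risk for equal weights is
$$\int\frac{2p_+p_-}{p_++p_-}\ge\Big(\int\sqrt{p_+p_-}\Big)^2\ge e^{-v_n}+o(1),\tag{24}$$
by the Cauchy–Schwarz inequality. This proves (a).

(b) Suppose that $r_n(x)\to0$. The bounds and test functions of Appendix C show that $s\asymp r_n(x)$. They also show that the remainder in (21) is $O(r_n(x)^2)$ on bounded balls. The tail events are therefore regular.

Suppose also that $N/x^3\to0$. Then $x>a$ eventually, $d\to0$ and $ad\to\infty$. Since $(\log w)'\sim-x$ on $[a,x]$, we have $\log(x^3/N)\sim x(x-a)$. Hence $D\sim x-a\sim d$.

Let $\|h\|_*$ be bounded. Lemma 1 gives $|h(a)|\le Ca^{-3/2}$ and $|h'(a)|\le Ca^{-1/2}$. Thus $|h(x+y)-h(x)|\le Cy(d+y)^{1/2}$ for $y\ge0$. Also $\bar W(x)/N\sim\pi(x)$, by (18) and $g'(t)=O(\sqrt t)$. Taylor's formula at $a$ and (18) now give, uniformly in $h$,
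$$\ell(h)=-\pi(x)\int_a^x(x-t)h''(t)\,dt+o(D^{3/2}).$$
The integral is at most $I(h)(x-a)^{3/2}/\sqrt3$ in absolute value. Equality holds if $h$ vanishes on $[0,a]$ and $h''$ is proportional to $(x-t)1_{[a,x]}$. For this function, normalized by $I(h)=M$, we have $\int h^2dW\le C/(ad)\to0$. Therefore $s\sim\pi(x)MD^{3/2}/\sqrt3$.

The same inequality shows that the maximizer $k/s$ satisfies $I(k/s)\to M$. Hence $v_n\to0$, and (24) gives the lower bound $1$. □
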